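# Minimal data rates for state estimation of smooth nonlinear systems under disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a $C^\infty$ system with a compact trapping region is estimated over a digital channel, while an additive disturbance $d$ of unknown size acts on the system. For $0<\theta<1$, let $R^*(\theta)$ be the least bit rate at which the error can be bounded by an exponentially decaying term plus a multiple of $\|d\|_\infty^\theta$. We prove that
$$R^*(\theta)=\max\{h,\theta H\},$$
where $h$ is the topological entropy and $H$ is the restoration entropy, for three classes of systems with a single unstable direction. These are area-contracting systems, flows without equilibria that contract three-dimensional volumes, and Lorenz-like attractors. The formula can fail outside these classes. For every smooth system with a compact trapping region, we obtain bounds which show that $R^*(\theta)$ tends to $h$ as $\theta\to0$ and to $H$ as $\theta\to1$. The upper bounds are achieved by an estimator that is given no bound on the disturbance.

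## I. Introduction

Two entropies govern the remote estimation of an undisturbed nonlinear system. The topological entropy $h$ is the least data rate at which the error can be kept arbitrarily small [2], [3]. The restoration entropy $H$ of Matveev and Pogromsky is the least rate at which the error can be kept proportional to its initial value [3], [4]. Equality of the two is exceptional, and the gap has been interpreted as the price of robustness [5]. An entropy for exponentially convergent estimation was introduced in [6].

Less is known when a disturbance acts on the system. Chong [1] extended the entropy of [6] to incrementally practically stable systems under disturbances. That paper constructs an estimator whose error is a decaying term plus a residual due to the disturbance, and leaves open how entropy is related to the minimal data rate. Bounds on entropy and bit rates for systems with uncertain inputs are given in [7], and for stochastic systems in [8]. For linear plants, input-to-state stability (ISS) can be achieved with finitely many bits and a nonlinear gain [9], [10], whereas a linear gain is impossible if the plant is unstable [11]. To our knowledge, no earlier result determines the data rate that a chaotic system needs for a prescribed disturbance gain.

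In this paper, we determine that rate for the gains $C\|d\|_\infty^\theta$, $0<\theta<1$. For $C^\infty$ systems with a single unstable direction in the sense of Assumption 1, it equals $\max\{h,\theta H\}$. Every exponent up to $h/H$ is therefore available at the rate that the undisturbed system already needs. Beyond this threshold, the rate is proportional to the exponent. The result covers scalar systems, dissipative Hénon maps, periodically forced damped oscillators and the Lorenz attractor. Without Assumption 1, we show that $h$ and $H$ are the two limits of the curve $R^*(\theta)$. In particular, every rate above $h$ permits ISS estimation with some power gain.

Counting trajectories does not give these results. The entropy of $\delta$-pseudo-orbits tends to $h$ when $\delta$ tends to zero before the resolution does [12]. Here the resolution is a power of $\delta$, and the information must also arrive on time. The coder has to announce the coarse future of the trajectory in advance, which costs $h$ bits per step. It also has to refine the position along the unstable direction, which costs $\theta H$ bits per step. The main step of the proof shows that the same bits can do both jobs. We use Yomdin's theorem and his method of polynomial approximation [13]–[15], together with a counting argument that goes back to Vitushkin (see [16]). The adaptation to the disturbance size follows the zooming idea of [9].

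Section II collects the preliminaries and Section III states the problem. The formula is presented in Section IV. Section V constructs the approximating sets on which it rests, Section VI gives the general bounds, and Section VII describes the estimator. Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

- Logarithms are in base 2, and $s^+=\max\{s,0\}$.
- The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $B(x,r)$ is a closed ball.
- The $k$-th exterior power of a matrix $A$ is $\wedge^kA$. Its norm is the product of the $k$ largest singular values of $A$, and is zero if $k$ exceeds the dimension.
- A *$\delta$-pseudo-orbit* of a map $F$ is a sequence with $|x_{t+1}-F(x_t)|\le\delta$.
- The letters $C$ and $c$ denote positive constants that may change from line to line.

### B. Semi-algebraic sets

A family of semi-algebraic sets has *bounded complexity* if the ambient dimension, the number of defining polynomials and their degrees are bounded. The coefficients are unrestricted. A map has bounded complexity if its graph does. We use the following standard facts [16], [17].

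- Projections, and boundedly many unions, intersections and compositions, preserve bounded complexity.
- Sets of bounded complexity have boundedly many connected components.
- A map of bounded complexity has a right inverse of bounded complexity on its image.
- A semi-algebraic map defined on a subset of $\mathbb R^k$ is $C^1$ on an open set of full measure in that subset.

## III. Problem formulation

Consider the system
$$x_{t+1}=F(x_t)+d_t,\qquad x_0\in K,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is $C^\infty$, the set $K$ is compact and nonempty, and $F(K)\subset\operatorname{int}K$. These hypotheses hold throughout. A *trajectory* is a solution of (1) that stays in $K$. Every solution with a sufficiently small disturbance is a trajectory.

An *estimator of rate $R$* consists of a coder and a decoder that know $F$ and $K$. At time $t$, the coder sends $\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor$ bits, which depend on $x_0,\dots,x_t$. The decoder forms $\hat x_t$ from the bits sent up to time $t$.

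**Definition 1.** Let $0<\theta<1$. An estimator is *$\theta$-ISS* if there are $C,\alpha>0$ such that, for every trajectory and every $t\ge0$,
$$|x_t-\hat x_t|\le C\max\Big\{2^{-\alpha t},\ \max_{0\le u<t}2^{-\alpha(t-u)}|d_u|^\theta\Big\}.\tag{2}$$
The infimum of the rates of $\theta$-ISS estimators is denoted by $R^*(\theta)$. □

**Remark 1.** This includes sampled systems $\dot x=f(t,x)+d$ with $f$ smooth and either autonomous or 1-periodic in $t$, where $F$ is the time-one map. A disturbance of size $\delta$ produces a sampled disturbance of size at most $C\delta$, and every sampled disturbance of size at most $\delta/C$ arises in this way. Between samples, the estimate is propagated by the undisturbed equation. □

## IV. Entropy and the minimal data rate

A set $S\subset K$ is *$(t,r)$-spanning* if every $x\in K$ has a point $y\in S$ with $|F^s(x)-F^s(y)|\le r$ for $0\le s\le t$. The topological entropy $h$ of $F|_K$ is the limit, as $r\to0$, of the upper exponential growth rate in $t$ of the least size of such a set. Define also
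$$\omega_k=\lim_{t\to\infty}\frac1t\log\max_{x\in K}\|\wedge^kDF^t(x)\|,\qquad \Lambda=\omega_1^+,\qquad H=\max\{0,\omega_1,\dots,\omega_n\}.$$
We call $H$ the restoration entropy. It agrees with the original definition when $F$ is a diffeomorphism and $K$ is the closure of its interior [4], [5, Thm. 4].

**Assumption 1.** One of the following holds.

(a) $\omega_2<0$.

(b) $F$ is the time-one map of a complete $C^\infty$ vector field $X$ with no equilibrium in $K$, and $\omega_3<0$.

(c) $F$ is the time-one map of a complete $C^\infty$ vector field $X$, and every equilibrium in $K$ is hyperbolic with a one-dimensional unstable subspace. Moreover, the attractor $K_\infty=\bigcap_tF^t(K)$ has a continuous invariant splitting $E^s\oplus E^c$ with $\dim E^c=2$ such that, at every point and for all $t\ge0$,
$$\|DF^t|_{E^s}\|\le C2^{-ct},\qquad \|DF^t|_{E^s}\|\,\|(DF^t|_{E^c})^{-1}\|\le C2^{-ct}.\tag{3}$$

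**Theorem 1 (Minimal data rate).** Under Assumption 1, we have $H=\Lambda$ and
$$R^*(\theta)=\max\{h,\theta H\}\qquad\text{for all }0<\theta<1.\qquad\square$$

Condition (a) asks for contraction of areas, where incremental exponential stability asks for contraction of lengths. In continuous time, it holds if a matrix measure of the second additive compound of $\partial f/\partial x$ is uniformly negative [18]. It holds for all scalar systems and for planar maps with $|\det DF|<1$ on $K$. Condition (b) holds for three-dimensional flows with negative divergence and no equilibrium in $K$.

Condition (c) holds on a trapping neighbourhood of the Lorenz attractor with the classical parameters [19], [20]. There $H$ is given by the unstable eigenvalue at the origin [4]. Hence, in bits per unit time,
$$R^*(\theta)=\max\Big\{h,\ \theta\,\frac{\sqrt{1201}-11}{2\ln2}\Big\}\approx\max\{h,\ 17.06\,\theta\}.$$

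**Remark 2.** The data rate is not the growth rate of a number of approximating trajectories. For $\dot x=x-x^3+d$ and $K=[-2,2]$, Theorem 1 gives $R^*(\theta)=\theta/\ln2>0$. Yet for small $\delta$, a trajectory with $\|d\|_\infty\le\delta$ stays within $C\delta$ of $0$ until some time, makes at most one transit of bounded duration, and then stays within $C\delta$ of $1$ or $-1$. Thus $C(\delta)T$ sequences approximate all such trajectories on $[0,T]$ to accuracy $\delta^\theta$, and the growth rate is zero. □

**Remark 3.** Assumption 1 cannot be omitted. Take the product of $z\mapsto(z/|z|)^4$ on an annulus around the unit circle with the time-$\ln2$ map of $\dot y=y-y^3$ on $[-2,2]$. Then $h=2$ and $H=3$. Let the state rest at $(1,0)$ for a long time, and apply one disturbance of size at most $\delta=2^{-T}$. At accuracy $C\delta^\theta$, the next $T$ steps contain at least $c\,4^T\delta^{1-\theta}$ distinguishable motions of $z$ and, independently, $c\,\delta^{-\theta}$ of $y$. Hence $R^*(\theta)\ge1+2\theta$, which exceeds $\max\{2,3\theta\}$ for $1/2<\theta<1$. □

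## V. Existence of small approximating sets

We use the following form of Yomdin's theorem.

**Proposition 1** ([13], [14]; see the proof of Theorem 2.2 in [15]). For every $\eta>0$ there are $r_0,C>0$ with the following property. For all $x\in K$ and $t\ge0$, the set
$$\{y\in K:|F^s(y)-F^s(x)|\le r_0\text{ for }0\le s\le t\}$$
is covered by the images of at most $C2^{\eta t}$ maps $\psi\in C^1([0,1]^n,\mathbb R^n)$ that satisfy $\|D(F^s\circ\psi)\|\le1$ for $0\le s\le t$. □

Apply this at the points of a minimal $(t,r_0)$-spanning set, and divide $[0,1]^n$ into cubes of diameter at most $r$. It follows that, for every $h'>h$, there are $(t,r)$-spanning sets of size at most
$$C\,2^{h't}r^{-n}\qquad(t\ge0,\ 0<r\le1).\tag{4}$$

In this section and in Section VII, we fix $h'>h$ and assume that the system is *normalised*. This means that there are a compact neighbourhood $U$ of $K$ and numbers $\lambda,H'>0$ such that:

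- **(N1)** $\operatorname{diam}U\le1$, $F(U)\subset\operatorname{int}K$, and on $U$ the map $F$ is $2^\lambda$-Lipschitz with $\|DF\|\le2^\lambda$.
- **(N2)** For all small $r$, every subset of $K$ of diameter at most $r$ splits into at most $2^{H'}$ sets whose images have diameter at most $r$.

Appendix D shows that this can be arranged by sampling. Iterating (N2) gives $h\le H'$.

For $0<a\le\lambda$, define a metric on $K$ by
$$\rho(x,y)=\sup_{s\ge0}2^{-as}|F^s(x)-F^s(y)|.$$
This is a variant of the classical adapted metrics. Knowing the state in this metric means knowing its present accurately and its future coarsely. Since $\min\{1,u\}\le u^{a/\lambda}$, we have
$$|x-y|\le\rho(x,y)\le|x-y|^{a/\lambda},\qquad\rho(F(x),F(y))\le2^a\rho(x,y).\tag{5}$$

Assumption 1 enters the construction only through the next lemma. It says that, apart from one direction, an error of size $\varepsilon$ accumulated in the past is amplified no more than a fresh disturbance is.

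**Lemma 1.** Consider a normalised system under Assumption 1. There are $C,q,\bar\delta>0$ with the following property. Let $0<\delta\le\bar\delta$, $\delta\le\varepsilon\le1$ and $T\ge q\log(1/\delta)$. Let $x_{-T},\dots,x_0$ be a $\delta$-pseudo-orbit in $U$. For a sequence $v=(v_{-T},\dots,v_0)$ in $\mathbb R^n$, put
$$\|v\|=\max\Big\{\max_{t\le0}\frac{|v_t|}{\varepsilon},\ \max_{t<0}\frac{|v_{t+1}-DF(x_t)v_t|}{\delta}\Big\}.$$
Then every two-dimensional space of such sequences contains $v\ne0$ with
$$|DF^s(x_0)v_0|\le C(s+1)^2(\varepsilon+\delta2^{\lambda s})\|v\|\qquad\text{for all }s\ge0.\tag{6}$$
□

We call $\chi$ an *admissible cost* in each of the following cases:

1. $a=\lambda$ and $\chi=H'$;
2. $\chi=(n-1)a+\max\{h',a\}$;
3. Assumption 1 holds and $\chi=\max\{h',a\}$.

**Proposition 2 (Approximating sets).** Consider a normalised system. Let $\chi$ be an admissible cost, $0<\theta_1<a/\lambda$ and $\eta>0$. There is an integer $M\ge1$ such that, for every sufficiently large integer $J$, there are integers $Q,p_0\ge1$ with the following property. For an integer $p\ge p_0$, set
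$$m=Mp,\qquad\varepsilon=2^{-aJp},\qquad\delta=\varepsilon^{1/\theta_1}.\tag{7}$$
Given any $\bar x_{-Qp},\dots,\bar x_0\in K$, let $\mathcal A$ be the set of endpoints $x_0$ of $\delta$-pseudo-orbits $x_{-Qp},\dots,x_0$ in $K$ with $\rho(x_t,\bar x_t)\le\varepsilon$ for all $t$. Then there is a set $S\subset\mathcal A$ of at most $2^{(\chi+\eta)m}$ points such that every $x\in\mathcal A$ has a point $y\in S$ with
$$\rho(F^s(x),F^s(y))\le2^{-2p}\varepsilon\qquad(0\le s\le m).\tag{8}$$
□

## VI. Data rate bounds

**Theorem 2 (Upper bounds).** For every system (1) and $0<\theta<1$,
$$R^*(\theta)\le\min\big\{H,\ (n-1)\theta\Lambda+\max\{h,\theta\Lambda\}\big\}.$$
Under Assumption 1, $R^*(\theta)\le\max\{h,\theta\Lambda\}$. □

The lower bounds hold even for estimators that are told the size of the disturbance.

**Theorem 3 (Lower bounds).** Let $0<\theta<1$, $R\ge0$ and $C_0>0$. Suppose that for every small $\delta>0$ there are an estimator of rate $R$ and a time $t_0$ such that $|x_t-\hat x_t|\le C_0\delta^\theta$ for all $t\ge t_0$ and all trajectories with $\|d\|_\infty\le\delta$. Then
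$$R\ge\max\{h,\ \theta\Lambda,\ H-2n(1-\theta)\Lambda\}.$$
In particular, $R^*(\theta)$ satisfies this bound. □

Under Assumption 1, knowing the size of the disturbance therefore saves nothing. For general systems, the two theorems give the following.

**Corollary 1.** For every system (1),
$$\lim_{\theta\to0}R^*(\theta)=h,\qquad\lim_{\theta\to1}R^*(\theta)=H.$$
In particular, every rate above $h$ admits a $\theta$-ISS estimator for some $\theta>0$. □

## VII. Robust state estimation

Consider a normalised system, an admissible cost $\chi$, and an exponent $0<\theta<a/\lambda$. Suppose that each step carries one flag bit and $b>\chi$ data bits.

Apply Proposition 2 with $\theta_1\in(\theta,a/\lambda)$ and $\eta=(b-\chi)/2$. Take $J$ so large that
$$\Big(\frac{a}{\lambda\theta_1}-1\Big)aJ>aM+2,\qquad\gamma:=\frac{aJ-2aM}{aJ+1}\ge\sqrt{\theta/\theta_1}.$$
Write $m_p,\varepsilon_p,\delta_p$ for the quantities in (7), and call $p$ the *level*. Fix a prefix code for the nonnegative integers with word lengths $O(\log(p+2))$. Increase $p_0$ so that, for all $p\ge p_0$, the word for $p$ and the index of a point of $S$ fit into $bm_p$ bits, and
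$$p\ge2aJ+4,\qquad m_p2^{am_p}\delta_p^{a/\lambda}\le2^{-2p}\varepsilon_p.\tag{9}$$

We add a level $0$, used at the start and after large disturbances. Put $\sigma=2^{-p_0}\varepsilon_{p_0}$. By (5) and $b>h$, for some large $m_0$ there is a finite set $S_0\subset K$ with two properties. The word for $0$ and an index in $S_0$ fit into $bm_0$ bits, and every $x\in K$ has a point $y\in S_0$ with $\rho(F^s(x),F^s(y))\le\sigma/4$ for $0\le s\le m_0$. Choose $\delta_0>0$ with $m_02^{am_0}\delta_0^{a/\lambda}\le\sigma/4$, and set
$$\kappa=\min\{a,\ 1/Q,\ 1/(2M),\ 1/m_0\}.$$

The coder and the decoder keep a common record $\bar x_0,\bar x_1,\dots$ of retrospective estimates, with $\bar x_0\in K$ fixed. The coder knows $d_{u-1}=x_u-F(x_{u-1})$ at time $u$. With the convention $|d_{-1}|=1$, define
$$V_t=\max_{0\le u\le t}2^{-\kappa(t-u)}\max\{\rho(x_u,\bar x_u),\ |d_{u-1}|^{\theta_1}\}.$$

**Algorithm 1.** Time is divided into frames, the first of which starts at $0$. A frame starting at time $t$ proceeds as follows.

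1. The coder takes the largest $p\ge p_0$ with $V_t\le2^{-p}\varepsilon_p$. If there is none, it takes $p=0$.
2. If $p\ge p_0$, let $S$ be the set of Proposition 2 for $\bar x_{t-Qp},\dots,\bar x_t$, chosen by a rule agreed in advance. If $p=0$, let $S=S_0$. The coder selects a point $y\in S$ that approximates $x_t$.
3. At times $t+1,\dots,t+m_p$, it sends $p$ and the index of $y$. At such a time $u$, it raises the flag if $|d_{u-1}|>\delta_p$.
4. If the flag is raised at time $u$, the frame is *aborted*. Both sides set $\bar x_s=F^{s-t}(\bar x_t)$ for $t<s\le u$, and the next frame starts at $u$.
5. Otherwise the frame is *completed*. Both sides set $\bar x_s=F^{s-t}(y)$ for $t<s\le t+m_p$, and the next frame starts at $t+m_p$.

At every time $u$, the decoder outputs $\hat x_u=F^{u-t}(\bar x_t)$, where $t\le u$ is the latest start of a frame.

**Theorem 4.** Under the hypotheses of this section, Algorithm 1 is well defined and satisfies (2) with $\alpha=\gamma\kappa$. □

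## VIII. Conclusions and future work

For smooth systems satisfying Assumption 1, estimation with disturbance gain $C\|d\|_\infty^\theta$ needs exactly $\max\{h,\theta H\}$ bits per step. For general smooth systems with a compact trapping region, topological entropy and restoration entropy are the two limits of the same rate curve. The exact curve for systems with several unstable directions remains open, and Remark 3 shows that it has a different form. We have not prescribed the convergence rate $\alpha$ or addressed the cost of computing the approximating sets.

## Appendix

### A. Proof of Lemma 1

Write $A_t=DF(x_t)$ and $W(s)=\varepsilon+\delta2^{\lambda s}$. For $s\ge0$, put $x_s=F^s(x_0)$ and $v_s=DF^s(x_0)v_0$. Let $\mathcal V$ be the given two-dimensional space. Choose an Auerbach basis $v',v''$ of $\mathcal V$, so that both vectors have norm one and $\|\xi_1v'+\xi_2v''\|\ge\max\{|\xi_1|,|\xi_2|\}$. Throughout, $\bar\delta$ is small and $q$ is large.

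*Case (a).* There is $k$ with $\|\wedge^2DF^k\|\le1/4$ on $U$. By uniform continuity, a product of $k$ consecutive matrices $\wedge^2A_t$ has norm at most $1/2$. Hence longer products decay exponentially. For $t<0$,
$$|v'_{t+1}\wedge v''_{t+1}-(\wedge^2A_t)(v'_t\wedge v''_t)|\le C\varepsilon\delta,$$
and the left side vanishes for $t\ge0$. It follows that
$$|v'_s\wedge v''_s|\le C\varepsilon\delta+C\varepsilon^22^{-cT}\le C\varepsilon\delta\qquad(s\ge0).\tag{10}$$

Define $\mathcal L:\mathcal V\to\ell^2$ by $\mathcal Lv=\big(v_s/((s+1)W(s))\big)_{s\ge0}$. For $s\le s'$, a coordinate of $v_{s'}$ is a linear functional of $v_s$ of norm at most $2^{\lambda s'}$. By (10), a $2\times2$ minor of $(\mathcal Lv',\mathcal Lv'')$ with rows at times $s$ and $s'$ has modulus at most
$$\frac{C\varepsilon\delta2^{\lambda s'}}{(s+1)(s'+1)W(s)W(s')}\le\frac{C}{(s+1)(s'+1)}.$$
The Cauchy–Binet formula gives $|\mathcal Lv'\wedge\mathcal Lv''|\le C$. So the smaller singular value of $\xi\mapsto\mathcal L(\xi_1v'+\xi_2v'')$ is bounded. Thus some $v\ne0$ has $|v_s|\le C(s+1)W(s)\|v\|$ for all $s\ge0$, which implies (6).

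*Case (b).* Put $X_t=X(x_t)$. Since $DF(x)X(x)=X(F(x))$, we have
$$|X_{t+1}-A_tX_t|\le C\delta,\tag{11}$$
and the left side vanishes for $t\ge0$. The argument for (10), with $\wedge^3$ in place of $\wedge^2$, gives $|v'_s\wedge v''_s\wedge X_s|\le C\varepsilon\delta$ for $s\ge0$.

Let $\Pi_s$ be the orthogonal projection onto $X_s^\perp$. An equilibrium in $U$ would lie in $F(U)\subset K$, so $|X|\ge c$ on $U$. Hence $|\Pi_sv'_s\wedge\Pi_sv''_s|\le C\varepsilon\delta$. Also,
$$\Pi_{s'}v_{s'}=\Pi_{s'}DF^{s'-s}(x_s)\Pi_sv_s\qquad(0\le s\le s').$$
The argument of case (a), applied to $\Pi_sv_s$, gives $v\ne0$ with $|\Pi_sv_s|\le C(s+1)W(s)\|v\|$.

Write $v_s=u_sX_s+\Pi_sv_s$. Then $|u_0|\le C\varepsilon\|v\|$ and $|u_{s+1}-u_s|\le C|\Pi_sv_s|$. Summation gives (6).

*Case (c).* It suffices to find a line $L_0$ and a linear functional $u$ on $\mathcal V$ such that
$$|u(v)|\le C\varepsilon\|v\|,\qquad\operatorname{dist}(v_0-u(v)X_0,L_0)\le C\delta\|v\|.\tag{12}$$
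Indeed, for some $v\ne0$ the orthogonal projection of $v_0-u(v)X_0$ on $L_0$ vanishes. For this $v$ we get $|v_s-u(v)X_s|\le C\delta2^{\lambda s}\|v\|$, which implies (6).

We use the usual cone argument. Let $\Sigma$ be a compact invariant set with a splitting that satisfies (3), with $E^c$ of any dimension. Extend $E^c$ continuously to a neighbourhood of $\Sigma$. A fixed high iterate of $DF$ strictly contracts narrow cones around $E^c$, and it contracts $\mathbb R^n/E^c$. Both properties persist under small perturbations. Consider a sufficiently accurate pseudo-orbit sufficiently close to $\Sigma$, and a subspace $P_\tau$ sufficiently close to $E^c(x_\tau)$. Its images $P_{t+1}=A_tP_t$ then stay as close to $E^c(x_t)$ as we wish, and the induced maps on $\mathbb R^n/P_t$ contract exponentially. Therefore, if $|y_{t+1}-A_ty_t|\le e$ for all $t\ge\tau$,
$$\operatorname{dist}(y_t,P_t)\le C2^{-c(t-\tau)}\operatorname{dist}(y_\tau,P_\tau)+Ce.\tag{13}$$

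Sufficiently accurate pseudo-orbits in $U$ lie in any prescribed neighbourhood of $K_\infty$ after a bounded number of steps. Apply (13) with $\Sigma=K_\infty$ and $\tau=-\lfloor T/2\rfloor$. Using (11), we obtain planes $P_t$ close to $E^c(x_t)$ such that
$$\operatorname{dist}(v_t,P_t)\le C\delta\|v\|,\qquad\operatorname{dist}(X_t,P_t)\le C\delta\qquad(-T/4\le t\le0).\tag{14}$$
Let $X'_t$ be the orthogonal projection of $X_t$ on $P_t$.

Fix a small $\beta>0$, before choosing $\bar\delta$. The set $\mathcal N=\{x\in U:|X(x)|<\beta\}$ is a union of small, separated neighbourhoods of the finitely many equilibria.

If $x_0\notin\mathcal N$, let $L_0$ be the line in $P_0$ orthogonal to $X'_0$, and put $u(v)=\langle v_0,X'_0\rangle/|X'_0|^2$. Then (14) gives (12).

If $x_0\in\mathcal N$, let $\tau\ge-\lfloor T/4\rfloor$ now be the least time such that $x_t\in\mathcal N$ for all $\tau\le t\le0$. These points are all near one equilibrium $x^*$. Its unstable line $E^u$ lies in $E^c(x^*)$, so $P_\tau$ contains a line $L_\tau$ close to $E^u$. Let $L_t$ be its images. Inequality (13) applies to these lines, with $\Sigma=\{x^*\}$ and the hyperbolic splitting at $x^*$. If $\tau=-\lfloor T/4\rfloor$, it gives (12) with $u=0$.

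Otherwise $|X_\tau|<\beta\le|X_{\tau-1}|$, and (11) gives $|X_\tau|\ge c\beta$. The point $x_{\tau-1}$ is also near $x^*$, because $F$ is a diffeomorphism. So $A_{\tau-1}^{-1}$ shortens, by a fixed factor, all vectors within some fixed angle of $E^u$. By (11), $X_\tau$ is not such a vector. Hence $X'_\tau$ has length bounded below and makes an angle bounded below with $L_\tau$.

Let $u(v)$ be the coefficient of $X'_\tau$ in the projection of $v_\tau$ on $P_\tau=\mathbb RX'_\tau\oplus L_\tau$. Then $|u(v)|\le C\varepsilon\|v\|$. By (14), the sequence $y_t=v_t-u(v)X_t$ satisfies $\operatorname{dist}(y_\tau,L_\tau)\le C\delta\|v\|$. Applying (11), and (13) for the lines $L_t$, gives (12). □

### B. Proof of Proposition 2

We first prove a volume bound of the kind used in Yomdin's quantitative Sard theorem [16].

**Lemma 2.** Let $Y$ be a compact set, and let $\phi$ and $\Gamma$ be $C^1$ maps defined near $Y$. Suppose that $Y$, $\phi|_Y$ and $\Gamma|_Y$ have bounded complexity, that $\phi$ takes values in $\mathbb R^k$, and that on $Y$ the derivative $D\Gamma$ is injective and each coordinate of $\Gamma$ lies in $[-2,2]$. Put $|\zeta|_z=|D\Gamma(z)\zeta|$. Suppose that
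$$|\det(D\phi(z)e_1,\dots,D\phi(z)e_k)|\le\Theta$$
whenever $z\in Y$ and $e_1,\dots,e_k$ are orthonormal for $|\cdot|_z$. Then $\operatorname{vol}_k\phi(Y)\le C\Theta$, where $C$ depends only on the complexity bound. □

*Proof.* Take a right inverse $\psi:\phi(Y)\to Y$ of bounded complexity. It is $C^1$ on an open set $O$ of full measure in $\phi(Y)$. Since $\phi\circ\psi$ is the identity, on $O$ we have
$$1\le\Theta\,\|\wedge^kD(\Gamma\circ\psi)\|\le\Theta\sum_I|\det D(\Gamma_I\circ\psi)|,$$
where $\Gamma_I$ runs over the choices of $k$ coordinates of $\Gamma$. A point of $O$ at which $\det D(\Gamma_I\circ\psi)\ne0$ is isolated in its fibre. Each fibre therefore contains boundedly many such points. By the area formula, the integral over $O$ of each summand is at most $C4^k$. □

In case 1, $\rho$ is the Euclidean distance by (5). Split $\mathcal A$ into at most $C2^{2np}$ sets of diameter at most $2^{-2p}\varepsilon$, and apply (N2) $m$ times. Choosing one point in each resulting set gives (8) with at most $C2^{2np+H'm}$ points. This suffices if $\eta M>2n$.

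We turn to cases 2 and 3. The parameters are chosen in the order $M,J,Q,p$, each large in terms of the preceding ones. The symbol $O(1)$ denotes a constant depending only on $n,a,\lambda,h'$. The constants $C$ and the complexity bounds may depend on $M,J,Q$, but not on $p$ or the points $\bar x_t$. Set
$$\Psi=F^p,\qquad r=2^{-2\lambda p},\qquad J'=J-\lceil2\lambda/a\rceil,\qquad N=J+M+\lceil2/a\rceil,\qquad\chi_0=\max\{h',a\}.$$
For $0\le j\le N$, define
$$w_j=\min\{\varepsilon2^{ajp},r\},\qquad g_j=2^{-(\lambda+3)p}\,\varepsilon\,2^{a(j-M)^+p}.$$
Then $w_j=\varepsilon2^{ajp}$ for $j\le J'$, and $w_j=r$ for $j>J'$. For all $j$,
$$w_j/g_j\le2^{(aM+O(1))p}.\tag{15}$$

To obtain (8), it suffices that
$$|\Psi^j(x)-\Psi^j(y)|\le2\sqrt n\,g_j\qquad(0\le j\le N).\tag{16}$$
Indeed, (N1) then gives $|F^s(x)-F^s(y)|\le2^{-2p}\varepsilon2^{a(s-m)^+}$ for $s\le Np$. For larger $s$ the right side is at least one, so this holds for all $s\ge0$. It implies (8).

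*Step 1: a piecewise polynomial model.* For $k\ge2$, the chain rule and induction on $k$ give
$$\|D^kF^{t+1}\|\le2^\lambda\|D^kF^t\|+C_k2^{k\lambda t}\quad\text{on }U.$$
Hence $\|D^k\Psi\|\le C_k2^{k\lambda p}$ on $U$.

Take the Taylor polynomials of $\Psi$ of degree $k-1$ at the points of $r\mathbb Z^n$. Combine them using the partition of unity formed by tensor products of quadratic B-splines of mesh $r$. The result is a $C^1$ map $G$ that is polynomial, of bounded degree, on each cube of the mesh. On a fixed neighbourhood $U_1$ of $K$ with closure in $\operatorname{int}U$,
$$\|G-\Psi\|_{C^1}\le C_k2^{k\lambda p}r^{k-1}=C_k2^{-(k-2)\lambda p}.$$
For $k\ge3$ and large $p$, we have $G(U_1)\subset K$. Composing at most $N$ times multiplies the $C^1$ error by at most $C2^{(2N+2)\lambda p}$. We can therefore fix $k$, independently of $p$, such that
$$\|G^j-\Psi^j\|_{C^1(U_1)}\le\delta^2\qquad(0\le j\le N).\tag{17}$$

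*Step 2: sets of bounded complexity.* Put $\delta'=2^{(\lambda+1)p}\delta$. Let $\bar z_j=\bar x_{jp}$ for $-Q\le j\le0$, and $\bar z_j=\Psi^j(\bar x_0)$ for $1\le j\le J'$. Let $Z$ be the compact set of all $z=(z_{-Q},\dots,z_0)$ such that
$$|z_j-\bar z_j|\le\varepsilon\quad(j\le0),\qquad|z_{j+1}-G(z_j)|\le\delta'\quad(j<0),$$
$$|G^j(z_0)-\bar z_j|\le2w_j\quad(1\le j\le J').$$
By (N1) and (17), sampling a pseudo-orbit from the definition of $\mathcal A$ every $p$ steps gives a point of $Z$. So each $x\in\mathcal A$ equals $z_0$ for some $z\in Z$.

For $0\le\ell\le N$ we define a cover $\mathcal Y_\ell$ of $Z$. If $\ell\le J'$, let $\mathcal Y_\ell=\{Z\}$. If $\ell>J'$, take an $((\ell-J')p,r)$-spanning set satisfying (4). For each of its points $y$, put $\bar z_j=\Psi^{j-J'}(y)$ for $J'<j\le\ell$, and include in $\mathcal Y_\ell$ the set
$$Y=\{z\in Z:\ |G^j(z_0)-\bar z_j|\le2w_j\text{ for }J'<j\le\ell\}.$$
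These sets cover $Z$, by (17) and the spanning property at $\Psi^{J'}(z_0)$.

For $\ell>J'$, we have
$$\#\mathcal Y_\ell\le2^{(h'(\ell-J')+O(1))p},\qquad w_\ell/g_\ell\le2^{(a(N-\ell)+O(1))p}.$$
Since $N-J'=M+O(1)$, these bounds and (15) give, for every $\ell$,
$$\#\mathcal Y_\ell\cdot\max\{1,w_\ell/g_\ell\}\le2^{(\chi_0M+O(1))p}.\tag{18}$$

In the description of a set $Y\in\mathcal Y_\ell$, the map $G$ is evaluated only on boundedly many prescribed balls of radius at most $2r$. Each meets boundedly many cubes of the mesh. Thus $Y$ has bounded complexity. So do the restrictions to $Y$ of the maps $z\mapsto G(z_j)$ for $j<0$ and $z\mapsto G^j(z_0)$ for $0\le j\le\ell$.

*Step 3: counting cubes.* Define
$$\pi(z)=\big(G^j(z_0)/g_j\big)_{0\le j\le N}\in\mathbb R^{n(N+1)}.$$
Consider a translate of the grid of closed unit cubes in this space. If $\pi(z)$ and $\pi(z')$ lie in one cube, then (17) shows that $z_0$ and $z'_0$ satisfy (16). It is therefore enough to find a grid in which at most $2^{(\chi M+O(1))p}$ cubes meet $\pi(Z)$. We then keep at most one point of $\mathcal A$ for each cube, and take $M$ with $O(1)\le\eta M$.

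We use Vitushkin's argument. For a cube that meets $\pi(Z)$, choose a face of least dimension that meets $\pi(Z)$. The relative boundary of this face misses $\pi(Z)$. Its affine hull is obtained by fixing a set $I$ of coordinates at a grid value $\xi$. Write $\pi_I$ for these coordinates of $\pi$. By connectedness, some component of $Z\cap\pi_I^{-1}(\xi)$ is mapped into the relative interior of the face. This component determines the face, and each face belongs to boundedly many cubes.

For $I\ne\emptyset$, let $\ell(I)$ be the largest time index $j$ that occurs in $I$. By Step 2, the number of components of $Z\cap\pi_I^{-1}(\xi)$ is at most $C$ times the number of sets $Y\in\mathcal Y_{\ell(I)}$ with $\xi\in\pi_I(Y)$. For $I=\emptyset$, it is at most $C$. Sum over $I$ and $\xi$, and average over translates of the grid. For some translate, the number of cubes that meet $\pi(Z)$ is at most
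$$C\Big(1+\sum_{1\le\#I\le n}\ \sum_{Y\in\mathcal Y_{\ell(I)}}\operatorname{vol}_{\#I}\pi_I(Y)\Big).\tag{19}$$
Sets with $\#I>n$ contribute nothing, because $\pi$ is a $C^1$ function of $z_0\in\mathbb R^n$.

On $Y\in\mathcal Y_\ell$, a coordinate of $\pi$ with time index $j\le\ell$ ranges over an interval of length at most $4w_j/g_j$. Use (18) for one coordinate with index $\ell(I)$, and (15) for the at most $n-1$ others. Then (19) is at most $2^{((\chi_0+(n-1)a)M+O(1))p}$. This proves case 2.

*Step 4: a single unstable direction.* Suppose that Assumption 1 holds. Fix $I$ with $1\le\#I\le n$, put $\ell=\ell(I)$, and fix $Y\in\mathcal Y_\ell$. We apply Lemma 2 to $\phi=\pi_I$ and
$$\Gamma(z)=\Big(\Big(\frac{z_j-\bar z_j}{\varepsilon}\Big)_{j\le0},\ \Big(\frac{z_{j+1}-G(z_j)}{\delta'}\Big)_{j<0},\ \Big(\frac{G^j(z_0)-\bar z_j}{w_j}\Big)_{1\le j\le\ell}\Big).$$

Let $z\in Y$, and let $\zeta=(\zeta_{-Q},\dots,\zeta_0)$ be a vector. Put $x_0=z_0$, $v_0=\zeta_0$ and
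$$x_{jp+i}=F^i(z_j),\qquad v_{jp+i}=DF^i(z_j)\zeta_j\qquad(j<0,\ 0\le i<p).$$
By (17), $(x_t)$ is a $2\delta'$-pseudo-orbit. We use Lemma 1 with $2^{\lambda p}\varepsilon$ and $2\delta'$ in place of $\varepsilon$ and $\delta$. Its hypotheses hold for large $J$ and $p$ if $Q\ge qaJ/\theta_1$. The map $\zeta\mapsto v$ is linear and injective, and $\|v\|\le|\zeta|_z$ by (N1) and (17).

Put $W_j=\varepsilon+\delta2^{\lambda jp}$. By Lemma 1 and (17), every two-dimensional space of vectors contains $\zeta\ne0$ with
$$\sum_{j=0}^N\frac{|DG^j(z_0)\zeta_0|^2}{W_j^2}\le2^{O(1)p}|\zeta|_z^2.\tag{20}$$

Since $a\le\lambda$, for $0\le j\le N$ we have
$$\frac1p\log\frac{\delta2^{\lambda jp}}{g_j}\le-\Big(\frac a{\theta_1}-\lambda\Big)J+\lambda M+O(1),\qquad\frac1p\log\frac{\varepsilon}{g_j}=\lambda+3-a(j-M)^+.$$
Recall that $a/\theta_1>\lambda$. For $J$ large in terms of $M$, it follows that
$$W_j/g_j\le2^{O(1)p}\quad\text{for all }j,\qquad W_j/g_j\le2^{-aMp}\quad\text{for }j>J'.\tag{21}$$

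Take any subspace of dimension $\#I$. Choose a basis $e_1,e_2,\dots$ that is orthonormal for $|\cdot|_z$ and diagonalises the quadratic form on the left of (20), with decreasing eigenvalues. If $\#I\ge2$, apply (20) in the span of $e_1$ and $e_2$. This shows that all eigenvalues but the first are at most $2^{O(1)p}$.

Consider a row with time index $j$ in the matrix with columns $D\pi_I(z)e_i$. Its first entry has modulus at most $w_j/g_j$, by the definition of $\Gamma$. Its other entries have modulus at most $2^{O(1)p}W_j/g_j$. We bound each term of the determinant by (15) and (21).

- If $\ell\le J'$, every term is at most $2^{(aM+O(1))p}$, and $\mathcal Y_\ell$ has one member.
- If $\ell>J'$ and the factor from the first column has time index $\ell$, the term is at most $2^{O(1)p}w_\ell/g_\ell$.
- If $\ell>J'$ and that factor has a smaller index, some other factor has index $\ell$. The second bound in (21) then cancels the factor $2^{aMp}$ from (15), and the term is at most $2^{O(1)p}$.

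The modulus of the determinant is the same for all orthonormal bases of the subspace. Lemma 2 and (18) now give
$$\sum_{Y\in\mathcal Y_\ell}\operatorname{vol}_{\#I}\pi_I(Y)\le2^{(\chi_0M+O(1))p}.$$
Substituting this in (19) proves case 3. □

### C. Proof of Theorem 4

Consider a frame that starts at time $t$ with level $p\ge p_0$, and drop the subscript $p$. Since $2^{-\kappa t}\le V_t\le2^{-p}$, we have $t\ge Qp$. For $t-Qp\le u\le t$, both $\rho(x_u,\bar x_u)$ and $|d_{u-1}|^{\theta_1}$ are at most $2^{\kappa Qp}V_t\le\varepsilon$. Thus $x_t\in\mathcal A$, and step 2 of the algorithm can be carried out.

Let $t\le u\le t+m$, and suppose that no flag is raised in $(t,u]$. By (5) and (9),
$$\rho(x_u,F^{u-t}(x_t))\le m2^{am}\delta^{a/\lambda}\le2^{-2p}\varepsilon.\tag{22}$$
The definition of $\gamma$ gives $2^{2am}\varepsilon=(2^{-p}\varepsilon)^\gamma$. As $\kappa\le a$, we obtain
$$\rho(x_u,F^{u-t}(\bar x_t))\le2^{am+1}\varepsilon\le2\cdot2^{-\kappa m}(2^{-p}\varepsilon)^\gamma.\tag{23}$$
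By the maximality of $p$,
$$2^{-p}\varepsilon\le2^{aJ+1}V_t.\tag{24}$$

All disturbances have norm at most one, because $\operatorname{diam}K\le1$. Define
$$\Delta_t=\max_{0\le u\le t}2^{-\kappa(t-u)}|d_{u-1}|^{\gamma\theta_1}.$$
We claim that $V_t\le C_1\Delta_t$ at the start of every frame, for a constant $C_1\ge1$. This holds at $t=0$.

Suppose that a frame is aborted at time $u$. At a level $p\ge p_0$, we have $V_t\le\varepsilon<|d_{u-1}|^{\theta_1}$. By (23), and by (5) for the last step, all new terms in $V_u$ are at most $C|d_{u-1}|^{\gamma\theta_1}$. At level $0$, we have $V_u\le1\le(|d_{u-1}|/\delta_0)^{\gamma\theta_1}$. In both cases $V_u\le C\Delta_u$, with $C$ independent of $C_1$. We take $C_1\ge C$.

Suppose that a frame is completed. At a level $p\ge p_0$, by (8), (22), (24) and (9), the new errors $\rho(x_u,\bar x_u)$ are at most
$$2^{1-2p}\varepsilon\le2^{aJ+2-p}V_t\le2^{-p/2}V_t\le2^{-\kappa m}V_t.$$
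At level $0$, they are at most $\sigma/2\le V_t/2\le2^{-\kappa m_0}V_t$. In both cases, with $m$ the length of the frame,
$$V_{t+m}\le\max\{2^{-\kappa m}V_t,\ \Delta_{t+m}\}\le C_1\Delta_{t+m}.$$
This proves the claim.

Now let $u$ be any time, and let $t\le u$ be the latest start of a frame. At a level $p\ge p_0$, (23) and (24) give
$$|x_u-\hat x_u|\le C2^{-\kappa m}V_t^\gamma\le C(2^{-\kappa m}\Delta_t)^\gamma\le C\Delta_u^\gamma.$$
At level $0$, the error is at most $1\le V_t/\sigma\le C\Delta_u\le C\Delta_u^\gamma$. Since $\gamma^2\theta_1\ge\theta$, we obtain (2) with $\alpha=\gamma\kappa$. □

### D. Proof of Theorem 2

Choose compact sets $U,U'$ with $K\subset\operatorname{int}U$, $U\subset\operatorname{int}U'$ and $F(U')\subset\operatorname{int}K$. Rescale so that $\operatorname{diam}U\le1$. Fix $\lambda>\Lambda$, $h'>h$, $H'>H$ and $a\in(\theta\lambda,\lambda]$.

For large $\nu$, we have $\|DF^\nu\|\le2^{\nu\lambda}$ on $U'$. The map $F^\nu$ is then $2^{\nu\lambda}$-Lipschitz on $U$, once $\nu$ is large enough. For nearby points this follows by integrating along a segment, and for the other pairs it follows from $\operatorname{diam}U\le1$.

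For $x\in K$, the set $F^\nu(B(x,r))$ lies within $C_\nu r^2$ of an ellipsoid with semi-axes $r\sigma_i$, where $\sigma_i$ are the singular values of $DF^\nu(x)$. This ellipsoid is covered by $C_n\prod_i\max\{1,\sigma_i\}$ balls of radius $r/4$. For large $\nu$, this number is at most $2^{\nu H'}$. Hence $F^\nu$ is normalised, with parameters $\nu\lambda$ and $\nu H'$. Its entropy is $\nu h$, and it satisfies Assumption 1 if $F$ does.

Let $\chi$ be given by one of the three cases in Section V, and let $R>\chi$. Then $\nu\chi$ is an admissible cost for $F^\nu$, with parameters $\nu a$ and $\nu h'$. For large $\nu$, any $\nu$ consecutive steps carry a flag and $b=\lfloor R\nu\rfloor-1>\nu\chi$ data bits.

Apply Theorem 4 to the sampled trajectory $(x_{\nu k})$. Each of its disturbances is at most a constant times the largest $|d_u|$ in the corresponding block. Send the bits of sampled step $k$ during $(\nu k,\nu(k+1)]$. For $\nu(k+1)\le t<\nu(k+2)$, estimate $x_t$ by applying $F^{t-\nu k}$ to the estimate of $x_{\nu k}$. This multiplies the error by a constant and adds at most $C\max_{\nu k\le u<t}|d_u|$. The result is a $\theta$-ISS estimator of rate $R$, so $R^*(\theta)\le\chi$.

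In case 1, let $H'\downarrow H$. In cases 2 and 3, let $h'\downarrow h$, then $a\downarrow\theta\lambda$, and then $\lambda\downarrow\Lambda$. □

### E. Proof of Theorem 3

*The bound $R\ge h$.* This is the argument of [2]. Take $d=0$. The decoder can produce at most $2^{R(t+1)}$ sequences on $[t_0,t]$, and every orbit is within $C_0\delta^\theta$ of one of them. The times before $t_0$ cost only a factor independent of $t$. So there are $(t,2C_0\delta^\theta)$-spanning sets of size at most $C(\delta)2^{Rt}$. Let $\delta\to0$.

If $\Lambda=0$, then $H=0$ and the proof is complete. Suppose that $\Lambda>0$, and fix $\lambda>\Lambda$. The chain rule gives $\|D^2F^T\|\le C2^{2\lambda T}$ on $K$.

Fix $k$, $T$ and a small $\delta$, and take the corresponding estimator and $t_0$. The maximum of $\|\wedge^kDF^t\|$ over the forward invariant set $F^{t_0+1}(K)$ is submultiplicative in $t$ and has growth rate $\omega_k$. By Fekete's lemma, some $x\in F^{t_0+1}(K)$ satisfies
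$$\|\wedge^kDF^T(x)\|\ge2^{\omega_kT}.$$

Follow an undisturbed orbit that would reach $x$ at time $t_0+1$. Use $d_{t_0}$ to move the state to an arbitrary point of $B(x,\delta)\subset K$, and apply no other disturbance. All these trajectories generate the same bits up to time $t_0$. Considering the estimate at time $t_0+1+T$, we find that
$$F^T(B(x,\delta))\text{ is covered by at most }2^{R(T+1)+1}\text{ balls of radius }C_0\delta^\theta.\tag{25}$$

*The bound $R\ge\theta\Lambda$.* Take $k=1$ and $\delta=c2^{(\Lambda-2\lambda)T}$, with $c$ small. By Taylor's formula, the connected set in (25) has diameter at least
$$\delta2^{\Lambda T}-C\delta^22^{2\lambda T}\ge\tfrac12\delta2^{\Lambda T}.$$
Thus $\delta2^{\Lambda T}\le C2^{RT}\delta^\theta$. Letting $T\to\infty$ gives $R\ge\Lambda-(1-\theta)(2\lambda-\Lambda)$. Now let $\lambda\downarrow\Lambda$.

*The third bound.* Take $k$ with $\omega_k=H$, and put $\delta=2^{-2\lambda T/(2-\theta)}$, so that $\delta^22^{2\lambda T}=\delta^\theta$. By Taylor's formula and (25), the ellipsoid $DF^T(x)B(0,\delta)$ is covered by $C2^{RT}$ balls of radius $C\delta^\theta$. Project onto its $k$ longest axes and compare volumes. This gives $\delta^k2^{HT}\le C2^{RT}\delta^{k\theta}$. Letting $T\to\infty$, we obtain
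$$R\ge H-\frac{2k(1-\theta)\lambda}{2-\theta}\ge H-2n(1-\theta)\lambda.$$
Again let $\lambda\downarrow\Lambda$.

Finally, a $\theta$-ISS estimator satisfies the hypothesis of the theorem, with any $t_0$ such that $2^{-\alpha t_0}\le\delta^\theta$. □

### F. Proof of Theorem 1

Theorems 2 and 3 give $R^*(\theta)=\max\{h,\theta\Lambda\}$. It remains to show that $H=\Lambda$. In case (a), this follows from $\|\wedge^kA\|\le\|\wedge^2A\|^{k/2}$ for $k\ge2$.

In cases (b) and (c), we use the fact that $\omega_k$ is the supremum, over ergodic invariant measures on $K$, of the sum of the $k$ largest Lyapunov exponents (see [5, Lemma 1]). It suffices to show that each such measure has at most one positive exponent. For a measure at an equilibrium, this is assumed. Any other ergodic measure has a zero exponent in the direction of $X$, because $|DF^t(x)X(x)|=|X(F^t(x))|$ is bounded and, by recurrence, does not tend to zero. Two positive exponents would therefore make the three largest exponents nonnegative. This contradicts $\omega_3<0$ in case (b), and the contraction of $E^s$ in case (c). □

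## References

[1] M. S. Chong, "Entropy for incremental stability of nonlinear systems under disturbances," arXiv:2209.04488, 2022.

[2] A. V. Savkin, "Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control," *Automatica*, vol. 42, 2006.

[3] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, 2016.

[4] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates," *Automatica*, vol. 103, 2019.

[5] C. Kawan, "On the relation between topological entropy and restoration entropy," arXiv:1811.11607, 2018.

[6] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Automat. Control*, vol. 63, 2018.

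[7] H. Sibai and S. Mitra, "State estimation of continuous-time dynamical systems with uncertain inputs with bounded variation: Entropy, bit rates, and relation with switched systems," arXiv:2011.10496, 2020.

[8] C. Kawan and S. Yüksel, "Metric and topological entropy bounds for optimal coding of stochastic dynamical systems," arXiv:1612.00564, 2016.

[9] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[10] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[11] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Systems Control Lett.*, vol. 55, 2006.

[12] M. Barge and R. Swanson, "Pseudo-orbits and topological entropy," *Proc. Amer. Math. Soc.*, vol. 109, 1990.

[13] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

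[14] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

[15] J. Buzzi, "Intrinsic ergodicity of smooth interval maps," *Israel J. Math.*, vol. 100, 1997.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, 1990.

[19] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.*, vol. 2, 2002.

[20] C. A. Morales, M. J. Pacifico and E. R. Pujals, "Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers," *Ann. of Math.*, vol. 160, 2004.
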